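# A SHORT PROOF OF MAJOR'S LIMIT THEOREM FOR THE REGRESSOGRAM

Claude

*Autonomous unpublished manuscript*

A regression function can be estimated by averaging the observations over short intervals. Under smoothness and moment conditions, and for a suitable number of intervals, Major [8, Theorem 1] found the limit distribution of the largest standardized error of this estimate. We prove his theorem using only Taylor's formula, Markov's inequality and the asymptotics of the normal tail.

The estimate is defined as follows. Let $(\xi_i,\eta_i)$, $i=1,2,\dots$, be independent copies of a pair $(\xi,\eta)$, where $\eta$ takes values in $[0,1]$ and has density $f$. Put
$$R(x)=E(\xi\mid\eta=x),\qquad \sigma^2(x)=\operatorname{Var}(\xi\mid\eta=x).$$
Cut $[0,1]$ into disjoint intervals $I_1,\dots,I_{a_n}$ of equal length, called cells. Let $\kappa_i$ be the index of the cell containing $\eta_i$, and let $\nu_k$ be the number of $i\le n$ with $\kappa_i=k$. The regressogram is
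$$R_n(x)=\frac1{\nu_k}\sum_{i\le n,\ \kappa_i=k}\xi_i,\qquad x\in I_k. \tag{1}$$
Its value on an empty cell is immaterial. We write
$$\Delta_n(x)=\sqrt{\frac{nf(x)}{a_n}}\,\frac{R_n(x)-R(x)}{\sigma(x)},\qquad u_n(y)=\sqrt{2\log a_n-\log\log a_n+y}.$$

**THEOREM.** *Let $n^\alpha<a_n<n^\beta$, where $\frac13<\alpha<\beta<1$. Assume that $f$, $\sigma$ and $R$ are Lipschitz on $[0,1]$, that $f$ and $\sigma$ are bounded below by a positive constant, and that*
$$\sup_x E(|\xi|^r\mid\eta=x)<\infty\quad\text{for some } r>\frac2{1-\beta}.$$
*Then for every real $y$, as $n\to\infty$,*
$$P\Big(\sup_x|\Delta_n(x)|<u_n(y)\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt\pi}\Big), \tag{2}$$
$$P\Big(\sup_x\Delta_n(x)<u_n(y)\Big)\to\exp\Big(-\frac{e^{-y/2}}{2\sqrt\pi}\Big). \tag{3}$$

This contains Theorem 1 of [8], where the three functions have bounded derivatives and $E(e^{t_0|\xi|}\mid\eta=x)$ is bounded for some $t_0>0$. The other theorems of [8] are not treated here. Note that $r>3$, since $\beta>\frac13$.

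Major conditions on the counts $\nu_k$ and evaluates the tail of each cell sum by a version of Cramér's large deviation theorem, for whose proof he refers to Feller [6]. Cattaneo, Farrell and Feng [1] treat more general partitioning estimates by strong approximation. Neumeyer, Rabe and Trabs [9] obtain two-sided confidence bands for the regressogram from the coupling theorem of [4]. They already have essentially the above relation between $r$ and the number of cells.

Our proof needs no large deviation theorem, coupling or anti-concentration inequality. For normal errors the theorem is a direct computation, so we replace the errors by normal ones, one at a time, leaving each observation in its cell. An observation affects only one cell sum. A Taylor expansion in one variable therefore controls the whole maximum.

The devices used are known. The replacement method is Lindeberg's [7], and Chatterjee [2] applied it to smoothed maxima. That the weights of a smoothed maximum sum to at most one and are stable under small shifts is exploited by Chernozhukov, Chetverikov and Kato [3]. Our test function $F$ is the logistic function in [5, formula (12)], where it is traced to McFadden. Passing to normal errors with the same design also occurs in [1]. The estimate of the counts and the normal tail computation follow [8]. What we add is the short, self-contained argument that these devices give when each summand has a single nonzero coordinate.

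One lemma is needed. For $w\in\mathbb R^a$ let $M(w)$ denote either $\max_k w_k$ (the one-sided case) or $\max_k|w_k|$ (the two-sided case). Let $\mathbf e_1,\dots,\mathbf e_a$ be the coordinate vectors, and write $E(Z;B)$ for $E(Z\mathbf 1_B)$.

**LEMMA.** *Let $(\kappa_i,X_i,Y_i)$, $1\le i\le n$, be independent copies of a triple $(\kappa,X,Y)$, where $\kappa\in\{1,\dots,a\}$, the real variables $X,Y$ have finite moments of order $r\ge3$, and*
$$E(X\mid\kappa)=E(Y\mid\kappa),\qquad E(X^2\mid\kappa)=E(Y^2\mid\kappa). \tag{4}$$
*Put $U=\sum_iX_i\mathbf e_{\kappa_i}$ and $V=\sum_iY_i\mathbf e_{\kappa_i}$. Then for every real $v$ and all $\lambda,\delta>0$,*
$$P(M(U)<v-\delta)\le P(M(V)<v+\delta)+\rho, \tag{5}$$
*where*
$$\rho=3ae^{-\lambda\delta}+17n\lambda^3\max_kE\big(|X|^3+|Y|^3;\,\kappa=k\big)+17n\lambda^rE\big(|X|^r+|Y|^r\big).$$
*The same holds with $U$ and $V$ interchanged.*

PROOF OF THE LEMMA. Let $q(t)=e^{\lambda(t-v)}$ in the one-sided case and $q(t)=e^{\lambda(t-v)}+e^{\lambda(-t-v)}$ in the two-sided case. Put
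$$Q(w)=1+\sum_kq(w_k),\qquad F(w)=\frac1{Q(w)},\qquad\theta_k(w)=\frac{q(w_k)}{Q(w)}.$$
Since $e^{\lambda(M(w)-v)}\le Q(w)-1\le2ae^{\lambda(M(w)-v)}$, we have
$$\mathbf 1_{\{M(w)<v-\delta\}}-2ae^{-\lambda\delta}\le F(w)\le\mathbf 1_{\{M(w)<v+\delta\}}+e^{-\lambda\delta}. \tag{6}$$

The derivatives of $q$ satisfy $|q^{(m)}|\le\lambda^mq$. With $q$ and its derivatives evaluated at $w_k$, the bounds $q\le Q$ and $Q\ge1$ give
$$|\partial_k^3F|=\Big|-\frac{q'''}{Q^2}+\frac{6q'q''}{Q^3}-\frac{6(q')^3}{Q^4}\Big|\le13\lambda^3\theta_k .$$
Consider the segment from $w$ to $w+t\mathbf e_k$. If $|\lambda t|\le1$, then $q(w_k)$ and $Q$ change along it by factors between $1/e$ and $e$, so $\theta_k$ stays below $e^2\theta_k(w)$. If $|\lambda t|>1$, we use $\theta_k\le1\le|\lambda t|^{r-3}$. As $13e^2/6<17$, Taylor's formula gives in both cases
$$\Big|F(w+t\mathbf e_k)-F(w)-t\,\partial_kF(w)-\frac{t^2}2\,\partial_k^2F(w)\Big|\le17\big(\theta_k(w)|\lambda t|^3+|\lambda t|^r\big).$$

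Fix $w$, and apply this with $k=\kappa$, once for $t=X$ and once for $t=Y$. By (4) the two Taylor polynomials have the same expectation. Hence
$$
\begin{aligned}
&|EF(w+X\mathbf e_\kappa)-EF(w+Y\mathbf e_\kappa)|\\
&\qquad\le17\lambda^3\sum_k\theta_k(w)\,E\big(|X|^3+|Y|^3;\,\kappa=k\big)+17\lambda^rE\big(|X|^r+|Y|^r\big).
\end{aligned}\tag{7}
$$
Since $\sum_k\theta_k(w)\le1$, the sum over $k$ is at most the maximum appearing in $\rho$, whatever $w$ is.

Now put $W_i=\sum_{l<i}X_l\mathbf e_{\kappa_l}+\sum_{l>i}Y_l\mathbf e_{\kappa_l}$. Then
$$F(U)-F(V)=\sum_{i=1}^n\big[F(W_i+X_i\mathbf e_{\kappa_i})-F(W_i+Y_i\mathbf e_{\kappa_i})\big].$$
The vector $W_i$ is independent of $(\kappa_i,X_i,Y_i)$, so (7) applies to each term conditionally on $W_i$. Thus $|EF(U)-EF(V)|\le\rho-3ae^{-\lambda\delta}$, and (5) follows from (6). The hypotheses are symmetric in $X$ and $Y$, which gives the last assertion. ∎

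PROOF OF THE THEOREM. We prove (2) and (3) together. For (2) take the two-sided $M$ and $j=2$. For (3) take the one-sided $M$ and $j=1$. Let $D_n$ be the corresponding supremum, and put
$$a=a_n,\qquad u=u_n(y),\qquad\delta=\frac1{\log n},\qquad G=\exp\Big(-\frac{je^{-y/2}}{2\sqrt\pi}\Big).$$
Then $u\to\infty$ and $u\delta\to0$. Throughout, $n$ is large, and the $O$ and $o$ terms are uniform in $k$, $x$ and the sample point.

Let $p_k=P(\eta\in I_k)$ and $s_k^2=E(\sigma^2(\eta)\mid\eta\in I_k)$. The numbers $ap_k$ and $s_k^2$ are averages of $f$ and $\sigma^2$ over $I_k$, so
$$ap_k=f(x)\big(1+O(1/a)\big),\qquad s_k=\sigma(x)\big(1+O(1/a)\big),\qquad x\in I_k. \tag{8}$$
In particular, $ap_k$ and $s_k$ are bounded away from zero and infinity.

Let $A$ be the event that $|\nu_k-np_k|\le\delta^2np_k$ for all $k$. Since $\nu_k$ is binomial, for $|t|\le1$ we have
$$Ee^{t(\nu_k-np_k)}\le e^{np_k(e^t-1-t)}\le e^{np_kt^2}.$$
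Markov's inequality with $t=\pm\delta^2/2$ gives
$$1-P(A)\le2\sum_k e^{-np_k\delta^4/4}\to0,$$
because $a<n$ and $np_k$ is at least a constant multiple of $n^{1-\beta}$.

Take independent standard normal variables $z_i$, independent of the sample. Define $U$ and $V$ as in the Lemma, with
$$X_i=\frac{\xi_i-R(\eta_i)}{s_{\kappa_i}\sqrt{np_{\kappa_i}}},\qquad Y_i=\frac{z_i}{\sqrt{np_{\kappa_i}}}.$$

First we treat $V$. Fix a real number $c$. Given $\kappa_1,\dots,\kappa_n$, the coordinates $V_k$ are independent centered normal variables with variances $\nu_k/(np_k)$. So on $A$,
$$P\big(M(V)<u+c\delta\mid\kappa_1,\dots,\kappa_n\big)=\prod_{k=1}^a\big[1-j(1-\Phi(v_k))\big],\qquad v_k=(u+c\delta)\sqrt{\frac{np_k}{\nu_k}},$$
where $\Phi$ is the standard normal distribution function. Here $v_k^2=(u+c\delta)^2(1+O(\delta^2))=u^2+o(1)$, whence
$$1-\Phi(v_k)=(1+o(1))\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u}=(1+o(1))\frac{e^{-y/2}}{2\sqrt\pi\,a}.$$
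The product therefore tends to $G$ uniformly on $A$, and
$$P(M(V)<u+c\delta)\to G\qquad\text{for every fixed }c. \tag{9}$$

Next we pass to $U$. Given $\kappa_i=k$, both $X_i$ and $Y_i$ have mean $0$ and variance $1/(np_k)$, so (4) holds. By (8) and the moment assumption, their conditional absolute moments of orders $m=3$ and $m=r$ are $O((a/n)^{m/2})$. Choose $\lambda=2\log^2n$, so that $e^{-\lambda\delta}=n^{-2}$. Since $p_k=O(1/a)$,
$$
\begin{aligned}
\rho&=O\Big(\frac a{n^2}+\lambda^3\,\frac na\Big(\frac an\Big)^{3/2}+\lambda^rn\Big(\frac an\Big)^{r/2}\Big)\\
&=O\big(n^{-1}+\lambda^3n^{-(1-\beta)/2}+\lambda^rn^{1-r(1-\beta)/2}\big)\to0 .
\end{aligned}
$$
By the Lemma, $P(M(U)<u+c\delta)$ lies between $P(M(V)<u+(c-2)\delta)-\rho$ and $P(M(V)<u+(c+2)\delta)+\rho$. So (9) gives
$$P(M(U)<u+c\delta)\to G\qquad\text{for every fixed }c. \tag{10}$$

Finally we return to the estimate. If $x$ and $\eta_i$ lie in the same cell, then $R(\eta_i)-R(x)=O(1/a)$. Hence on $A$, for $x\in I_k$, formula (1) gives
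$$\Delta_n(x)=\frac{s_k}{\sigma(x)}\sqrt{\frac{f(x)}{ap_k}}\;\frac{np_k}{\nu_k}\,U_k+O\Big(\sqrt{\frac n{a^3}}\Big)=\big(1+O(\delta^2)\big)U_k+O(\delta^2).$$
The last step uses (8), the definition of $A$ and $\alpha>\frac13$. Since $u\delta^2=o(\delta)$, it follows that
$$A\cap\{M(U)<u-\delta\}\ \subset\ A\cap\{D_n<u\}\ \subset\ \{M(U)<u+\delta\}.$$
By (10) and $P(A)\to1$, the probabilities of both outer events tend to $G$. Thus $P(D_n<u)\to G$, which proves (2) and (3). ∎

#### LITERATURE

[1] CATTANEO, M. D., FARRELL, M. H. and FENG, Y.: Large sample properties of partitioning-based series estimators, *Ann. Statist.* **48** (2020) 1718–1741.

[2] CHATTERJEE, S.: A simple invariance theorem, arXiv:math/0508213 (2005).

[3] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *Ann. Statist.* **41** (2013) 2786–2819.

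[4] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: Gaussian approximation of suprema of empirical processes, *Ann. Statist.* **42** (2014) 1564–1597.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474 (2026).

[6] FELLER, W.: *An Introduction to Probability Theory and Its Applications*, Vol. 2, Wiley, New York.

[7] LINDEBERG, J. W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.* **15** (1922) 211–225.

[8] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[9] NEUMEYER, N., RABE, J. and TRABS, M.: Asymptotic confidence bands for the histogram regression estimator, arXiv:2508.12391 (2025).
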